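\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lzero}{\mathcal{L}_0}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}

\title{Global \(o(1/k^p)\) Merit Complexity of Randomly Damped Newton Methods for Convex Multiobjective Optimization}
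\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Wang, and Hu proved an $o(1/k^2)$ merit rate for a regularized Newton method in convex multi-objective optimization, and showed that the exponent $2$ is sharp for their regularization rule. We ask what the same Newton direction can achieve on smoother objectives. With full steps, it gains no higher exponent: on one $C^\infty$ bi-objective problem, every choice of regularization parameters that preserves descent leaves a merit of at least $k^{-2-o(1)}$. With an Armijo stepsize multiplied by a uniform random number in $[1/2,1]$, every order of smoothness pays off. If the initial level set is compact, a single method, which knows no smoothness parameter, almost surely attains the rate $o(1/k^p)$ whenever the $p$-th derivatives are locally Lipschitz, for every $p\ge2$. For convex polynomials, the unregularized method converges linearly from every point with nonsingular Hessians, with a ratio that depends only on the dimension, the degree, and the number of objectives. The rates are asymptotic, in fixed dimension, and appear to be new even for one objective. The proof measures the degeneracy of a convex Taylor model by its $\mathrm{SL}_n$-invariants.
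\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{model}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
in which $f_1,\dots,f_m:\R^n\to\R$ are convex and of class $C^2$ at least. We study methods that decrease all objectives at every iteration. Progress is measured by the merit function of Tanabe, Fukuda, and Yamashita \cite{tanabe24},
\begin{equation}\label{eq:U}
\Ugap(x):=\sup_{z\in\R^n}\min_{i\in[m]}\{f_i(x)-f_i(z)\},
\end{equation}
which is the usual objective gap when $m=1$.

Among first-order methods for \eqref{model}, steepest descent has the rate $\OO(k^{-1})$ \cite{fliege19}, and momentum improves this to $\OO(k^{-2})$ \cite{tanabe23}. The multi-objective Newton method is due to Fliege, Gra\~na Drummond, and Svaiter \cite{fliege09}. Its regularized version, for which see also \cite{wang12}, uses the direction
\begin{equation}\label{eq:sub}
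d^k=\argmin_{d\in\R^n}\Big\{\max_{i\in[m]}q_i(d;x^k)+\frac{\eta_k}{2}\|d\|^2\Big\},
\qquad
q_i(d;x):=\langle\nabla f_i(x),d\rangle+\frac12d^\top\nabla^2f_i(x)d.
\end{equation}
Wu, Wang, and Hu \cite{wu26} took full steps with $\eta_k$ proportional to $s(x^k)^{1/2}$, where $s(x)$ is the least norm of a convex combination of the gradients at $x$. For Lipschitz Hessians they proved $\Ugap(x^k)=o(k^{-2})$, and they gave a one-dimensional family on which the exponent comes arbitrarily close to $2$.

That barrier is tied to the square-root rule. On the same family, the rule $\eta_k=Cs(x^k)^\alpha$ gives a rate faster than $k^{-1/(1-\alpha)}$ for every $\alpha\in(0,1)$ \cite[Theorem~4.1]{wu26}. The subproblem \eqref{eq:sub} can thus produce arbitrarily large exponents on these examples, along whose trajectories only one objective is active. This raises the question studied here. \emph{Which exponents can the direction \eqref{eq:sub} guarantee on general convex problems, if the objectives are smooth enough?}

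The scalar theory suggests that the answer is at most $3$. Square-root regularization gives $\OO(k^{-2})$ \cite{mishchenko23}. The super-universal method of Doikov, Mishchenko, and Nesterov \cite{doikov24}, which is the closest scalar result to ours, adapts to the smoothness and reaches $\OO(k^{-3})$ for Lipschitz third derivatives. Damped Newton methods reach the same exponent under assumptions stated in local norms \cite{hanzely24}. Accelerated second-order schemes reach $4$ \cite{nesterov21b} and, up to logarithms, $5$ \cite{kamzolov20}. These results exploit the fact that convexity bounds the third derivative by the second and the fourth \cite{nesterov21a}. The function $x^4$ shows that the fourth derivative admits no such bound by the second and higher ones. A singular Hessian may therefore miss the dominant term of the Taylor expansion. Newton's method with a line search can even converge to a nonstationary point \cite{mascarenhas08,jarre16}, and the global linear rate of \cite{karimireddy18} assumes that the Hessian is stable.

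We show that a random relaxation of the stepsize removes this obstacle. The device was used by Raydan and Svaiter \cite{raydan02} to improve steepest descent on quadratics. Our contributions are the following.

\begin{itemize}
\item[(i)] We combine \eqref{eq:sub} with a randomly relaxed Armijo step and a rule that doubles or halves $\eta_k$. For every $p\ge2$ such that the $p$-th derivatives are locally Lipschitz,
\[
\Ugap(x^k)=o(1/k^p)\qquad\text{almost surely}
\]
(Theorem~\ref{th:main}). The method does not depend on $p$. It uses gradients and Hessians only at the current iterate, and it has no momentum. On $C^\infty$ problems it converges faster than every power of $1/k$, with no error bound or nondegeneracy assumption.

\item[(ii)] For convex polynomial objectives, the classical Newton direction with the same stepsize converges globally and linearly. The Hessians need to be nonsingular only at the starting point, and the ratio does not depend on the coefficients (Theorem~\ref{th:poly}).

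\item[(iii)] Damping is necessary once $m\ge2$. On one $C^\infty$ problem, all full-step descent sequences satisfy $\Ugap(x^k)\ge c/(k^2\log^6k)$, however $\eta_k$ is chosen (Theorem~\ref{th:barrier}). In particular, the scalar full-step rate $\OO(k^{-3})$ of \cite{doikov24} does not extend to two objectives.
\end{itemize}

Results (i) and (ii) describe the Newton iteration on a fixed problem, as does the little-$o$ theorem of \cite{wu26}. They are not bounds on oracle complexity. In fixed dimension, cutting-plane methods converge linearly, and higher derivatives can be estimated from several Hessians. In unbounded dimension, second-order methods cannot improve on the exponent $5$, whatever the order of smoothness; see \cite{dorn26}. The constants in our proofs depend on $n$ and are not explicit.

The idea is to attach to each iterate a potential that measures how nondegenerate the Taylor models are, at all scales at once. Moving to a random point of the step loses only a bounded amount of potential on average. If the Armijo stepsize is very small, the same move gains a large amount. Small stepsizes are therefore rare.

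Section~\ref{sec:prelim} contains the assumptions and basic estimates, and Section~\ref{sec:geometry} constructs the potential. Section~\ref{sec:algorithm} states the method and proves (i) and (ii). Section~\ref{sec:barrier} proves (iii).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[m]:=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, $\B$ for the closed Euclidean unit ball, and $\vol$ for Lebesgue measure. Vectors are compared component-wise, and $\preceq$ is the semidefinite order. The $l$-th derivative of $f$ is $D^lf$. The \emph{recentering} of a polynomial $Q$ at $y\in\R^n$ is
\[
Q_y(z):=Q(y+z)-Q(y)-\langle\nabla Q(y),z\rangle .
\]

\subsection{Basic properties and the merit function}

\begin{assumption}\label{as:compact}
The set $\Lzero:=\{x:F(x)\le F(x^0)\}$ is compact. We fix a bound $D_0\ge1$ on its diameter.
\end{assumption}

\begin{assumption}\label{as:smooth}
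For an integer $p\ge2$, each $f_i$ is of class $C^p$ and $D^pf_i$ is locally Lipschitz.
\end{assumption}

Let $T_{i,x}(z):=\sum_{l=2}^p\frac1{l!}D^lf_i(x)[z]^l$. These polynomials are used only in the analysis.

\begin{lemma}\label{lem:taylor}
Under Assumptions~\ref{as:compact} and~\ref{as:smooth}, there is $L\ge1$ such that, for all $i\in[m]$, $x,y\in\Lzero$, and $z\in\R^n$,
\begin{align}
|f_i(x+z)-f_i(x)-\langle\nabla f_i(x),z\rangle-T_{i,x}(z)|&\le L\|z\|^{p+1}\quad\text{if }\|z\|\le2D_0,\label{eq:T0}\\
\nabla^2T_{i,x}(z)&\succeq-L\|z\|^{p-1}I,\label{eq:T1}\\
\|\nabla^2T_{i,y}(z)-\nabla^2T_{i,x}(y-x+z)\|&\le L\big(\|y-x\|^{p-1}+\|z\|^{p-1}\big).\label{eq:T2}
\end{align}
\end{lemma}

\begin{proof}
The derivative $D^pf_i$ is Lipschitz on the compact convex set $\Lzero+2D_0\B$. Taylor's formula gives \eqref{eq:T0}. Applied to $\nabla^2f_i\succeq0$, it also gives \eqref{eq:T1} for $\|z\|\le2D_0$. For larger $z$, \eqref{eq:T1} holds because $\nabla^2T_{i,x}$ has degree at most $p-2$ and bounded coefficients. The difference in \eqref{eq:T2} is a polynomial in $z$. Its part of degree $l\le p-2$ is $\frac1{l!}\big(D^{l+2}f_i(y)-D^{l+2}T_{i,x}(y-x)\big)[z]^l$, which has norm $\OO(\|y-x\|^{p-1-l}\|z\|^l)$.
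\end{proof}

A point $x$ is \emph{weakly Pareto optimal} if no $y$ satisfies $F(y)<F(x)$, that is, if $\Ugap(x)=0$. By convexity, this holds exactly when no direction $d$ has $\langle\nabla f_i(x),d\rangle<0$ for all $i$. For $\omega>0$, define the local merit
\[
\Ugap_\omega(x):=\max_{\|z\|\le\omega}\min_{i\in[m]}\{f_i(x)-f_i(x+z)\}.
\]
For $x\in\Lzero$, only points of $\Lzero$ contribute to the supremum in \eqref{eq:U}, so $\Ugap(x)=\Ugap_{D_0}(x)$.

The next lemma is a finite-radius version of the estimate $\Ugap(x^k)=o(s(x^k))$ in \cite[Lemma~3.7]{wu26}. The argument with a limiting multiplier comes from there.

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{as:compact} holds. Let $F(x^{k+1})\le F(x^k)$ and $u_k:=\Ugap(x^k)>0$ for all $k\ge0$. Let $\omega_k\in(0,1]$ tend to zero, and put $\hat s_k:=\Ugap_{\omega_k}(x^k)/\omega_k$. Then $u_k\le D_0\hat s_k$. If $u_k\to0$, then $u_k=o(\hat s_k)$.
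\end{lemma}

\begin{proof}
By the minimax theorem, there is $\lambda^k\in\Delta_m$ such that
\begin{equation}\label{eq:minimax}
\sum_{i=1}^m\lambda_i^k\big(f_i(x^k)-f_i(y)\big)\le\hat s_k\max\{\omega_k,\|y-x^k\|\}
\end{equation}
whenever $\|y-x^k\|\le\omega_k$. The left side is concave in $y$ and vanishes at $x^k$, so \eqref{eq:minimax} holds for all $y$. Taking $y\in\Lzero$ gives $u_k\le D_0\hat s_k$. In particular, $\hat s_k>0$.

Suppose that $u_k\to0$ and that $u_k\ge\varepsilon\hat s_k$ along a subsequence, for some $\varepsilon>0$. Along a further subsequence, $\hat s_k\to0$, $x^k\to\bar x$, and $\lambda^k\to\bar\lambda$. By \eqref{eq:minimax}, $\bar x$ minimizes $\sum_i\bar\lambda_if_i$. We also have $F(\bar x)\le F(x^k)$, and eventually $\bar\lambda\le2\lambda^k$. Hence
\[
u_k\le\sum_i\bar\lambda_i\big(f_i(x^k)-f_i(\bar x)\big)
\le2\sum_i\lambda^k_i\big(f_i(x^k)-f_i(\bar x)\big)
\le2\hat s_k\max\{\omega_k,\|x^k-\bar x\|\}.
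\]
The right side is $o(\hat s_k)$, a contradiction.
\end{proof}

\section{Random Recentering of Convex Polynomials}\label{sec:geometry}

Fix $N\ge2$. Let $\PP$ be the space of real polynomials on $\R^n$ of degree at most $N$ with no constant or linear term. Let $\CC$ consist of the convex $Q\in\PP$ that are positive off the origin. Such a $Q$ is coercive. It is therefore not affine on any line, nor on any segment, and so $Q_y\in\CC$ for all $y$. Put
\[
V_Q(h):=\vol\{z:Q(z)\le h\},\qquad h>0 .
\]
Since $\{Q=h\}$ is a null set, Fatou's lemma shows that $V_Q(h)$ is lower semicontinuous in $Q\in\PP$.

\subsection{Sublevel volumes and invariants}

We use one result from invariant theory. Over $\mathbb C$ it is Hilbert's description of the null cone \cite{hilbert}. That real matrices suffice for a real $Q$ is a theorem of Birkes \cite{birkes}; see also \cite{kempf}.

\begin{theorem}[Hilbert, Birkes]\label{th:hilbert}
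There are finitely many real polynomial functions $\Pi_1,\dots,\Pi_M$ on $\PP$, vanishing at $0$ and invariant under $Q\mapsto Q\circ A$ for $A\in\mathrm{SL}_n(\R)$, with the following property. If $\Pi_j(Q)=0$ for all $j$, then $Q\circ A_l\to0$ for some sequence $A_l\in\mathrm{SL}_n(\R)$.
\end{theorem}

Linear substitutions preserve the splitting of $Q$ into homogeneous parts. After replacing the $\Pi_j$ by their components, we may thus assume that each $\Pi_j$ is homogeneous, of some degree $e_{jl}$, in the degree-$l$ part of $Q$. Define
\[
\gamma_j:=\frac1n\sum_{l=2}^Nl\,e_{jl},\qquad
\sigma_j:=\frac1{\gamma_j}\sum_{l=2}^Ne_{jl}\in\Big[\frac nN,\frac n2\Big],
\]
and, for $Q\in\CC$,
\[
J_j(Q):=|\Pi_j(Q)|^{1/\gamma_j},\qquad
W_j(Q):=\inf_{h>0}\frac{h^{\sigma_j}}{V_Q(h)}.
\]
For $a>0$ and $\det A>0$, these definitions give
\begin{equation}\label{eq:scaling}
J_j(aQ\circ A)=a^{\sigma_j}(\det A)J_j(Q),\qquad
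W_j(aQ\circ A)=a^{\sigma_j}(\det A)W_j(Q).
\end{equation}
The function $W_j$ is upper semicontinuous on $\CC$, and $Q\le Q'$ implies $W_j(Q)\le W_j(Q')$. Our potential will be a sum of terms $\log W_j$. Monotonicity makes it insensitive to Taylor errors, and the invariants control it along lines.

Let $\KK$ be the set of convex $Q\in\PP$ such that $\{Q\le1\}$ contains a ball of radius $1$ and lies in $2n\B$. The next lemma is in the spirit of Gressman's use of invariant theory for sublevel estimates \cite{gressman19,gressman24}.

\begin{lemma}\label{lem:volume}
{\rm(i)} The set $\KK$ is a compact subset of $\CC$. For all $Q\in\CC$ and $h>0$, there is a matrix $A$ with $\det A>0$ and $h^{-1}Q\circ A\in\KK$.

\noindent{\rm(ii)} There is $C_0=C_0(n,N)\ge1$ such that
\begin{equation}\label{eq:volume}
C_0^{-1}\le V_Q(h)\max_{j\in[M]}h^{-\sigma_j}J_j(Q)\le C_0,\qquad\forall Q\in\CC,\ h>0.
\end{equation}
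\end{lemma}

\begin{proof}
(i) A convex $Q\in\PP$ is nonnegative. If it vanishes at $z\ne0$, then it vanishes on $[0,z]$ and hence on $\R z$. Thus $\KK\subset\CC$. The set $\KK$ is bounded, because each of its members satisfies $0\le Q\le1$ on a unit ball inside $2n\B$. A limit $Q$ of members of $\KK$ is convex, is at most $1$ on a unit ball, and is at least $1$ outside $2n\B$. Since $Q(tz)\le tQ(z)$ for $t\in[0,1]$, it exceeds $1$ outside $2n\B$. So $\KK$ is closed.

By John's ellipsoid theorem, $c+A\B\subset\{Q\le h\}\subset c+nA\B$ for some $c$ and some $A$ with $\det A>0$. As $Q(0)=0$, we have $\|A^{-1}c\|\le n$. Hence $h^{-1}Q\circ A\in\KK$.

(ii) By \eqref{eq:scaling} and (i), it suffices to treat $Q\in\KK$ and $h=1$. Then $\vol\B\le V_Q(1)\le\vol(2n\B)$. If all $J_j(Q)$ were zero, Theorem~\ref{th:hilbert} would give $V_Q(1)=V_{Q\circ A_l}(1)\to\infty$, which is impossible. So the continuous function $\max_jJ_j$ is positive on the compact set $\KK$, and \eqref{eq:volume} follows.
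\end{proof}

\subsection{Moving in a degenerate direction}

We next show that a move in the kernel of the Hessian makes the polynomial strictly less degenerate. The first step of the proof is a variant, along one line, of a classical constant-rank argument; compare \cite{hartman59}.

\begin{lemma}\label{lem:kernel}
Let $Q\in\CC$ and $v\ne0$ satisfy $\nabla^2Q(0)v=0$. Then there are $j\in[M]$ and $t\in(0,1]$ with $W_j(Q)=0<J_j(Q_{tv})$.
\end{lemma}

\begin{proof}
Put $H(t):=\nabla^2Q(tv)$. We first claim that $\operatorname{rank}H(t)>\operatorname{rank}H(0)$ for some arbitrarily small $t>0$. Otherwise, by lower semicontinuity, the rank is constant on an interval $[0,t_0]$ with $t_0>0$. The positive eigenvalues of $H(t)$ are then at least some $c>0$ on this interval. For fixed $t\in[0,t_0]$, write $v=a+b$ with $a\in\ker H(t)$ and $b\perp\ker H(t)$. Then
\[
\varphi(t):=v^\top H(t)v\ge c\|b\|^2 .
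\]
The nonnegative function $y\mapsto a^\top\nabla^2Q(y)a$ vanishes at $y=tv$, so $D^3Q(tv)[a,a,\cdot]=0$. Therefore
\[
\varphi'(t)=D^3Q(tv)[v]^3=3D^3Q(tv)[a,b,b]+D^3Q(tv)[b]^3\le C\varphi(t),
\]
with $C$ independent of $t$. Since $\varphi(0)=0$, Gronwall's inequality gives $\varphi=0$ on $[0,t_0]$. Then $Q(t_0v)=0$, contrary to $Q\in\CC$. This proves the claim.

Now use the subspaces $E_l$ and the exponent $\nu$ of Lemma~\ref{lem:type}. The space $E_l(Q_{tv})$ is the common zero set of the homogeneous parts of $Q_{tv}$ of degree at most $l$, and these depend continuously on $t$. Taking limits of orthonormal families shows that $\dim E_l(Q_{tv})\le\dim E_l(Q)$ for all $l$ and all small $t$. By the claim, we can choose $t\in(0,1]$ so that, in addition, the inequality is strict for $l=2$. Thus $Q':=Q_{tv}$ has $\nu(Q')>\nu(Q)$.

Apply Lemma~\ref{lem:type} to $Q'$, and call the limit polynomial $Q^\ast\in\CC$. By \eqref{eq:volume}, $J_j(Q^\ast)>0$ for some $j$. By \eqref{eq:scaling},
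\[
h^{\nu(Q')-\sigma_j}J_j(Q')\to J_j(Q^\ast)\in(0,\infty)\qquad\text{as }h\downarrow0 .
\]
This forces $J_j(Q')>0$ and $\sigma_j=\nu(Q')$. Finally, Lemma~\ref{lem:type} for $Q$ and the lower semicontinuity of the volume give $\liminf_{h\downarrow0}h^{-\nu(Q)}V_Q(h)>0$. As $\sigma_j>\nu(Q)$, we conclude that $W_j(Q)=0$.
\end{proof}

The following proposition is the main tool of the paper.

\begin{proposition}\label{prop:recenter}
There are a constant $C_1=C_1(n,N)>0$ and a Borel function $Z:[1/2,1]\times\CC\times\R^n\to[0,\infty]$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $\xi$ is uniform on $[1/2,1]$, then $\E Z(\xi,Q,v)^2\le C_1^2$ for all $Q$ and $v$.
\item[\rm(ii)] If $Z=Z(\xi,Q,v)$ is finite, then $W_j(Q_{\xi v})\ge e^{-Z}W_j(Q)$ for all $j\in[M]$.
\item[\rm(iii)] For every $G>0$ there is $\tau=\tau(G,n,N)\in(0,1)$ such that, if $Z$ is finite, $v\ne0$, and
\[
v^\top\nabla^2Q(0)v\le2\tau\,Q(2v),
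\]
then $W_j(Q_{\xi v})>e^{G-Z}W_j(Q)$ for some $j\in[M]$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\bar J_j=\bar J_j(Q,v):=\max_{t\in[0,1]}J_j(Q_{tv})$ and
\[
Z(\xi,Q,v):=2\log C_0+\sum_{j:\,\bar J_j>0}\log\frac{\bar J_j}{J_j(Q_{\xi v})}.
\]
Each $t\mapsto\Pi_j(Q_{tv})$ is a polynomial whose degree is bounded in terms of $n$ and $N$. Thus (i) follows from Lemma~\ref{lem:remez}. All terms of the sum are nonnegative, so
\begin{equation}\label{eq:Jlower}
J_j(Q_{\xi v})\ge C_0^2e^{-Z}\bar J_j\ge C_0^2e^{-Z}J_j(Q),\qquad\forall j\in[M].
\end{equation}
Applying \eqref{eq:volume} to both $Q_{\xi v}$ and $Q$ gives $V_{Q_{\xi v}}(h)\le e^ZV_Q(h)$ for every $h>0$. This proves (ii).

By \eqref{eq:volume} and \eqref{eq:Jlower}, we also have $W_j(Q_{\xi v})\ge J_j(Q_{\xi v})/C_0\ge e^{-Z}\bar J_j$. For (iii) it thus suffices to find $j$ with $\bar J_j>e^GW_j(Q)$. If no $\tau$ ensures this, there are $Q^l\in\CC$ and $v^l\ne0$ such that
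\begin{equation}\label{eq:contra}
\frac{(v^l)^\top\nabla^2Q^l(0)v^l}{Q^l(2v^l)}\to0,\qquad
\bar J_j(Q^l,v^l)\le e^GW_j(Q^l)\quad\forall j\in[M].
\end{equation}
The substitution $(Q,v)\mapsto(h^{-1}Q\circ A,A^{-1}v)$ commutes with recentering, so by \eqref{eq:scaling} it preserves \eqref{eq:contra}. By Lemma~\ref{lem:volume}(i) with $h=Q^l(2v^l)$, we may assume that $Q^l\in\KK$ and $Q^l(2v^l)=1$. Then $\|v^l\|\le n$, and a subsequence converges to a pair $(Q,v)$ with $Q\in\KK$, $Q(2v)=1$, and $\nabla^2Q(0)v=0$. Since $\bar J_j$ is continuous and $W_j$ is upper semicontinuous, $\bar J_j(Q,v)\le e^GW_j(Q)$ for all $j$. This contradicts Lemma~\ref{lem:kernel}.
\end{proof}

\section{Randomly Damped Multi-objective Newton Method}\label{sec:algorithm}

From now on, $\omega_k:=1/(k+1)$. The method is stated in Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Randomly Damped Multi-objective Newton Method}\label{alg}
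\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $\eta_0>0$.
\For{$k=0,1,2,\dots$}
\State Compute $d^k$ from \eqref{eq:sub}, and let $-\theta_k$ be the optimal value of that subproblem.
\State If $\theta_k=0$, \textbf{stop} and return $x^k$.
\State Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:armijo}
f_i(x^k+td^k)\le f_i(x^k)-\tfrac12t\theta_k,\qquad\forall i\in[m].
\end{equation}
\State Draw $\xi_k$ uniformly from $[1/2,1]$, independently of the past.
\State Set $x^{k+1}=x^k+\xi_kt_kd^k$.
\State Set $\eta_{k+1}=2\eta_k$ if $\theta_k>\eta_k\omega_k^2$, and $\eta_{k+1}=\eta_k/2$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
(i) The subproblem is strongly convex, and $\theta_k\ge0$, with equality exactly when $x^k$ is weakly Pareto optimal. If $\theta_k>0$, then $\langle\nabla f_i(x^k),d^k\rangle\le-\theta_k$ for all $i$, so the backtracking ends.

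\noindent(ii) For $m=1$, the iteration is $x^{k+1}=x^k-\xi_kt_k\big(\nabla^2f_1(x^k)+\eta_kI\big)^{-1}\nabla f_1(x^k)$. It solves one linear system per step.
\end{remark}

\subsection{The rate for smooth objectives}

In this subsection, Assumptions~\ref{as:compact} and~\ref{as:smooth} hold, and the lemmas refer to runs that do not terminate. We write $u_k:=\Ugap(x^k)$ and $r_k:=\|x^{k+1}-x^k\|$. An index $k$ is called \emph{doubling} or \emph{halving} according to the update of $\eta_k$.

\begin{lemma}\label{lem:descent}
We have $F(x^{k+1})\le F(x^k)$ and
\begin{equation}\label{eq:descent}
u_{k+1}\le u_k-\tfrac14t_k\theta_k,\qquad \eta_kr_k^2\le2t_k\theta_k .
\end{equation}
Moreover, $\eta_k\le\max\{\eta_0,2\Gamma k\}$, where $\Gamma:=\max_{\Lzero}\|\nabla f_1\|$.
\end{lemma}

\begin{proof}
By convexity, \eqref{eq:armijo} also holds for $t=\xi_kt_k\ge t_k/2$. So every objective decreases by at least $t_k\theta_k/4$, and hence so does $\Ugap$. Strong convexity of the subproblem gives $\theta_k\ge\eta_k\|d^k\|^2/2$, which implies the second inequality in \eqref{eq:descent}. Finally, $q_1(d;x^k)\ge-\Gamma\|d\|$ gives $\theta_k\le\Gamma^2/(2\eta_k)$. A doubling index therefore has $\eta_k\le\Gamma(k+1)$, and the last claim follows by induction.
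\end{proof}

The update rule keeps $\eta_k$ from becoming too small relative to the merit.

\begin{lemma}\label{lem:eta}
We have $u_k=\OO(\eta_k\omega_k+\omega_k^p)$. If $u_k\to0$, then $u_k=o(\eta_k\omega_k+\omega_k^p)$.
\end{lemma}

\begin{proof}
Choose $\kappa=\kappa(p)\ge1$ such that, for every polynomial $\pi$ of degree at most $p$, the coefficient of $t^2$ is at most $\kappa\max_{[0,1]}|\pi|$. We first prove that
\begin{equation}\label{eq:model}
\Ugap_\omega(x^k)\le\kappa\theta_k+\eta_k\omega^2+L\omega^{p+1},\qquad\forall\omega>0.
\end{equation}
Let $z$ attain $\Ugap_\omega(x^k)$. Then $x^k+z\in\Lzero$, so $\|z\|\le D_0$. The function
\[
b_i(t):=f_i(x^k+tz)-f_i(x^k)-t\langle\nabla f_i(x^k),z\rangle
\]
is nonnegative and nondecreasing on $[0,1]$. By \eqref{eq:T0}, $|T_{i,x^k}(tz)|\le b_i(1)+L\omega^{p+1}$ there. Hence $\frac12z^\top\nabla^2f_i(x^k)z\le\kappa\big(b_i(1)+L\omega^{p+1}\big)$, and
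\[
\kappa\,q_i(z/\kappa;x^k)\le\langle\nabla f_i(x^k),z\rangle+b_i(1)+L\omega^{p+1}\le-\Ugap_\omega(x^k)+L\omega^{p+1}.
\]
Testing the subproblem with $d=z/\kappa$ gives \eqref{eq:model}.

At a halving index $j$ we have $\theta_j\le\eta_j\omega_j^2$. Then \eqref{eq:model} and Lemma~\ref{lem:local} give
\[
u_j\le\varepsilon_j(\eta_j\omega_j+\omega_j^p),
\]
where the sequence $\varepsilon_j$ is bounded, and tends to zero if $u_k\to0$.

Now let $k$ be arbitrary. If $[k/3,k]$ contains a halving index, let $j$ be the last one. Then $\eta_j\le2\eta_k$ and $\omega_j\le3\omega_k$, so $u_k\le u_j\le3^p\varepsilon_j(\eta_k\omega_k+\omega_k^p)$. Otherwise $\eta_k\ge2^{k/3-2}\eta_0$, and both claims follow from $u_k\le u_0$.
\end{proof}

To apply Section~\ref{sec:geometry}, we make the Taylor polynomials convex by regularization, following an idea of Nesterov \cite{nesterov21a}. Take $N=2p$ and set
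\[
Q_{i,k}(z):=T_{i,x^k}(z)+\eta_k\|z\|^2+\frac{L^2}{\eta_k}\|z\|^{2p},\qquad
\Phi_k:=\sum_{i=1}^m\sum_{j=1}^M\log W_j(Q_{i,k}).
\]

\begin{lemma}\label{lem:models}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $Q_{i,k}\in\CC$, and $|\Phi_k|\le C(1+|\log\eta_k|)$ with $C$ independent of $k$.
\item[\rm(ii)] With $w:=x^{k+1}-x^k$ and a constant $C_p\ge1$ depending only on $p$,
\[
(Q_{i,k})_w\le C_p\big(1+L^2\eta_k^{-2}r_k^{2p-2}\big)\,Q_{i,k+1}.
\]
\item[\rm(iii)] If $t_k<1$, then $v:=t_kd^k$ satisfies $v^\top\nabla^2Q_{i,k}(0)v\le2t_kQ_{i,k}(2v)$ for some $i\in[m]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu_k(z):=\eta_k+L^2\eta_k^{-1}\|z\|^{2p-2}$, so that $\mu_k(z)\ge2L\|z\|^{p-1}$. The Hessian of $Q_{i,k}-T_{i,x^k}$ lies between $2\mu_k(z)I$ and $4p^2\mu_k(z)I$. By \eqref{eq:T1},
\begin{equation}\label{eq:hess}
\nabla^2Q_{i,k}(z)\succeq\mu_k(z)I .
\end{equation}

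(i) By \eqref{eq:hess}, $Q_{i,k}\in\CC$. Let $R(z):=\|z\|^2+\|z\|^{2p}$. Integrating \eqref{eq:hess} and bounding the coefficients of $T_{i,x^k}$ on $\Lzero$, we obtain
\[
(4p^2)^{-1}\min\{\eta_k,\eta_k^{-1}\}R\le Q_{i,k}\le C\max\{\eta_k,\eta_k^{-1}\}R .
\]
Also $W_j(R)>0$, because $V_R(h)\le\vol(\B)\min\{h^{n/2},h^{n/N}\}\le\vol(\B)h^{\sigma_j}$. The bound on $\Phi_k$ follows from \eqref{eq:scaling} and the monotonicity of $W_j$.

(ii) By \eqref{eq:T2}, there is $C_p'$ depending only on $p$ such that
\begin{align*}
\nabla^2Q_{i,k}(w+z)&\preceq\nabla^2T_{i,x^{k+1}}(z)+\big(L\|w\|^{p-1}+L\|z\|^{p-1}+4p^2\mu_k(w+z)\big)I\\
&\preceq\nabla^2Q_{i,k+1}(z)+C_p'\big(\mu_k(w)+\mu_k(z)\big)I .
\end{align*}
Since $\eta_k\le\mu_k\le2\mu_{k+1}$, we have $\mu_k(w)+\mu_k(z)\le4\eta_k^{-1}\mu_k(w)\mu_{k+1}(z)$. Using \eqref{eq:hess} at $k+1$, we get
\[
\nabla^2Q_{i,k}(w+z)\preceq(1+4C_p')\,\eta_k^{-1}\mu_k(w)\,\nabla^2Q_{i,k+1}(z).
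\]
Integrating twice along rays from the origin proves (ii).

(iii) Some $i$ violates \eqref{eq:armijo} at $t=2t_k$. Put $a:=\frac12(d^k)^\top(\nabla^2f_i(x^k)+\eta_kI)d^k$. The definition of $\theta_k$ gives $\langle\nabla f_i(x^k),d^k\rangle\le-\theta_k-a$. Since $x^k+v\in\Lzero$, we have $\|2v\|\le2D_0$. By \eqref{eq:T0} and $Q_{i,k}(z)\ge T_{i,x^k}(z)+2L\|z\|^{p+1}$,
\[
Q_{i,k}(2v)\ge f_i(x^k+2v)-f_i(x^k)-\langle\nabla f_i(x^k),2v\rangle>-t_k\theta_k+2t_k(\theta_k+a)\ge2t_ka .
\]
On the other hand, $v^\top\nabla^2Q_{i,k}(0)v=v^\top(\nabla^2f_i(x^k)+2\eta_kI)v\le4t_k^2a$.
\end{proof}

Randomness enters the analysis only through the variables
\[
Z_k:=\sum_{i=1}^mZ(\xi_k,Q_{i,k},t_kd^k),
\]
which we set to zero after termination. The pairs $(Q_{i,k},t_kd^k)$ are determined by $\xi_0,\dots,\xi_{k-1}$. By Proposition~\ref{prop:recenter}(i), the conditional second moment of $Z_k$ is therefore at most $m^2C_1^2$. The strong law for martingale differences with bounded variances shows that, almost surely, every $Z_k$ is finite and
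\begin{equation}\label{eq:slln}
\limsup_{K\to\infty}\frac1K\sum_{k<K}Z_k\le mC_1 .
\end{equation}
We now show that small stepsizes cannot block the decrease. Put
\[
\beta_k:=\frac{t_k\theta_k}{\eta_k\omega_k^2}.
\]

\begin{lemma}\label{lem:window}
There is $c=c(n,m,p)>0$ such that the following holds on every nonterminating run satisfying \eqref{eq:slln}. If $K$ is sufficiently large and
\begin{equation}\label{eq:window}
\eta_k\ge L\omega_k^{p-1}\qquad\text{for }K\le k\le2K,
\end{equation}
then $\sum_{k=K}^{2K-1}\beta_k\ge cK$.
\end{lemma}

\begin{proof}
Let $G>0$, to be fixed below, and take $\tau$ from Proposition~\ref{prop:recenter}(iii). Let $K\le k<2K$. By \eqref{eq:descent}, $r_k^2\le2\beta_k\omega_k^2$. Together with \eqref{eq:window}, this gives
\[
1+L^2\eta_k^{-2}r_k^{2p-2}\le1+(2\beta_k)^{p-1}\le e^{2(p-1)\beta_k}.
\]
We pass from $Q_{i,k}$ to its recentering at $x^{k+1}-x^k$ by Proposition~\ref{prop:recenter}(ii), and then to $Q_{i,k+1}$ by Lemma~\ref{lem:models}(ii). If $t_k\le\tau$, then Lemma~\ref{lem:models}(iii) and Proposition~\ref{prop:recenter}(iii) add $G$ to one term of the potential. Hence
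\begin{equation}\label{eq:potential}
\Phi_{k+1}-\Phi_k\ge G\,\mathbf 1_{\{t_k\le\tau\}}-C_2(1+\beta_k+Z_k),
\end{equation}
where $C_2$ depends only on $n,m,p$, and not on $G$.

We may assume that $\sum_{k=K}^{2K-1}\beta_k\le K$, since our constant $c$ will be less than $1$. By \eqref{eq:window} and Lemma~\ref{lem:descent}, $|\log\eta_K|$ and $|\log\eta_{2K}|$ are $\OO(\log K)$. Thus $\Phi_{2K}-\Phi_K=\OO(\log K)$ by Lemma~\ref{lem:models}(i). Summing \eqref{eq:potential} and using \eqref{eq:slln}, we find for large $K$ that
\[
G\cdot\#\{k\in[K,2K):t_k\le\tau\}\le C_3K,\qquad C_3:=1+C_2(2+3mC_1).
\]
Fix $G:=6C_3$. Then at most $K/6$ indices in $[K,2K)$ have $t_k\le\tau$.

In the same range, the number of doubling indices minus the number of halving indices is $\log_2(\eta_{2K}/\eta_K)=\OO(\log K)$. For large $K$, at least $K/3$ indices are therefore doubling. At least $K/6$ of these have $t_k>\tau$, and hence $\beta_k>\tau$. The claim follows with $c:=\tau/6$.
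\end{proof}

\begin{theorem}[Global $o(1/k^p)$ rate for the merit function]\label{th:main}
Suppose Assumptions~\ref{as:compact} and~\ref{as:smooth} hold, and let $\eta_0>0$. Then Algorithm~\ref{alg} decreases every objective at every step. Almost surely, it either stops at a weakly Pareto optimal point or satisfies
\[
\Ugap(x^k)=o(1/k^p).
\]
\end{theorem}

\begin{proof}
Fix a nonterminating run that satisfies \eqref{eq:slln}. We first show that $u_k\to0$. Otherwise, Lemma~\ref{lem:eta} gives $b>0$ with $\eta_k\omega_k\ge b$ for all large $k$. Then \eqref{eq:window} holds for all large $K$. By \eqref{eq:descent} and Lemma~\ref{lem:window},
\[
u_K-u_{2K}\ge\frac14\sum_{k=K}^{2K-1}\beta_k\eta_k\omega_k^2\ge\frac{bc}8 .
\]
This is impossible, because $\{u_k\}$ converges.

Now fix $\delta>0$. Choose $\varepsilon\in(0,\delta/(2L)]$ so small that $e^{-c/(16\varepsilon)}\le2^{-p-1}$. By Lemma~\ref{lem:eta}, $u_k\le\varepsilon(\eta_k\omega_k+\omega_k^p)$ for all large $k$. Suppose that $K$ is large and $u_{2K}>\delta K^{-p}$. For $K\le k\le2K$ we then have $u_k>\delta\omega_k^p$, so $\varepsilon\omega_k^p\le u_k/2$ and
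\[
\eta_k\omega_k\ge\frac{u_k}{2\varepsilon}\ge L\omega_k^p .
\]
Thus \eqref{eq:window} holds. Moreover, for $K\le k<2K$,
\[
u_{k+1}\le u_k-\tfrac14\beta_k\eta_k\omega_k^2\le u_k\exp\Big(-\frac{\beta_k}{16\varepsilon K}\Big).
\]
Lemma~\ref{lem:window} now gives $u_{2K}\le2^{-p-1}u_K$.

We have shown that, for every large $K$,
\[
(2K)^pu_{2K}\le\max\big\{2^p\delta,\ \tfrac12K^pu_K\big\}.
\]
Hence $\limsup K^pu_K\le2^p\delta$ along the powers of two. Since $\{u_k\}$ is nonincreasing, $\limsup_kk^pu_k\le4^p\delta$. As $\delta$ was arbitrary, the theorem follows.
\end{proof}

Algorithm~\ref{alg} does not involve $p$. Intersecting countably many events of probability one therefore gives the following.

\begin{corollary}\label{cor:smooth}
Suppose Assumption~\ref{as:compact} holds and $f_1,\dots,f_m\in C^\infty(\R^n)$. Almost surely, Algorithm~\ref{alg} either terminates or satisfies $k^p\,\Ugap(x^k)\to0$ for all $p$.
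\end{corollary}

\begin{remark}
For $m=1$, Theorem~\ref{th:main} reads $f_1(x^k)-\min f_1=o(1/k^p)$. The case $p=2$ has the rate of \cite{wu26}, and the case $p=3$ has the exponent of \cite{doikov24}. For $p\ge6$, the exponent also exceeds those of the accelerated methods in \cite{nesterov21b,kamzolov20}. The bounds in \cite{doikov24,nesterov21b,kamzolov20}, unlike ours, are deterministic, nonasymptotic, and independent of the dimension.
\end{remark}

\subsection{The unregularized method for polynomial objectives}

If we put $\eta_0=0$ in Algorithm~\ref{alg}, then $\eta_k=0$ for all $k$. This is the Newton method of \cite{fliege09} with its Armijo stepsize multiplied by $\xi_k$.

\begin{theorem}\label{th:poly}
For all $n,m,N$ there is $\varrho=\varrho(n,m,N)<1$ with the following property. Let $f_1,\dots,f_m$ be convex polynomials of degree at most $N$ whose Hessians are nonsingular at $x^0$. Almost surely, Algorithm~\ref{alg} with $\eta_0=0$ is well defined, and it either stops at a weakly Pareto optimal point or satisfies
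\[
\limsup_{k\to\infty}\Ugap(x^k)^{1/k}\le\varrho .
\]
\end{theorem}

\begin{proof}
On each line through $x^0$, the function $f_i$ is a convex polynomial of degree at least $2$. Hence $f_i$ is coercive. It follows that Assumption~\ref{as:compact} holds and that $Q_{i,k}:=(f_i)_{x^k}$ belongs to $\CC$. If the polynomial $\det\nabla^2f_i$ is nonzero at $x^k$, it has finitely many zeros on the search line. So, almost surely, the Hessians are positive definite at all iterates, and the method is well defined.

The Taylor expansions of order $N$ are exact. The proofs of \eqref{eq:descent}, \eqref{eq:model}, Lemma~\ref{lem:models}(iii), and \eqref{eq:slln} therefore apply to the present $Q_{i,k}$, with $L=0$, $\eta_k=0$, and $\kappa=\kappa(N)$. Taking $\omega=D_0$ in \eqref{eq:model} gives $u_k\le\kappa\theta_k$, and so
\begin{equation}\label{eq:linear}
u_{k+1}\le\Big(1-\frac{t_k}{4\kappa}\Big)u_k .
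\end{equation}

Fix a nonterminating run that satisfies \eqref{eq:slln}. Take $\tau$ from Proposition~\ref{prop:recenter}(iii) with $G:=2MmC_1$. Now $Q_{i,k+1}$ is exactly the recentering of $Q_{i,k}$ at $\xi_kt_kd^k$. By Proposition~\ref{prop:recenter}(ii), the set $\{(i,j):W_j(Q_{i,k})>0\}$ is nondecreasing in $k$. It thus equals a fixed set $S$ for all large $k$. For such $k$, the pair $(i,j)$ supplied by Lemma~\ref{lem:models}(iii) and Proposition~\ref{prop:recenter}(iii) when $t_k\le\tau$ lies in $S$, because the inequality in that proposition is strict. Hence $\Phi_k:=\sum_{(i,j)\in S}\log W_j(Q_{i,k})$ eventually satisfies
\[
\Phi_{k+1}-\Phi_k\ge G\,\mathbf 1_{\{t_k\le\tau\}}-MZ_k .
\]
The sequence $\Phi_k$ is bounded above, since $W_j(Q)\le1/V_Q(1)$ and the $Q_{i,k}$ have bounded coefficients. By \eqref{eq:slln}, the indices with $t_k\le\tau$ have upper density at most $1/2$. Then \eqref{eq:linear} proves the theorem with $\varrho:=(1-\tau/(4\kappa))^{1/2}$.
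\end{proof}

\section{Sharpness of the Exponent Two for Full Steps}\label{sec:barrier}

We now show that no choice of regularization can replace the damping. In the example below, one objective is very flat and has to be decreased along a level curve of the other. A full step leaves almost no slack in the quadratic model of the second objective, so the cubic error of that model limits the step.

\subsection{A two-dimensional barrier problem}

For $x=(a,b)\in\R^2$, let
\begin{equation}\label{eq:example}
f_1(a,b):=\psi(a):=\frac1{18}\int_0^{|a|}t^4e^{-2/t}\,dt,\qquad
f_2(a,b):=e^{-a}+\frac{b^2}2,\qquad x^0:=\Big(\frac12,2\Big).
\end{equation}
Both functions are convex and of class $C^\infty$, and $\Lzero$ is compact. For $0<t\le1/2$ we have $(t^6e^{-2/t})'\le5t^4e^{-2/t}$. Therefore
\begin{equation}\label{eq:psi}
\frac{a^6e^{-2/a}}{90}\le\psi(a)\le1,\qquad 0<\psi'(a)\le1\qquad\text{for }0<a\le\frac12 .
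\end{equation}

\subsection{The rate of every full-step descent sequence}

\begin{theorem}\label{th:barrier}
For the problem \eqref{eq:example}, let $x^{k+1}=x^k+d^k$, where $d^k$ solves \eqref{eq:sub} with arbitrary parameters $\eta_k>0$. If $F(x^{k+1})\le F(x^k)$ for all $k$, then
\[
\Ugap(x^k)\ge\frac1{90\,(4k+8)^2\log^6(4k+8)},\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Write $x^k=(a_k,b_k)$. We prove by induction that
\begin{equation}\label{eq:induction}
0<a_k\le\tfrac12,\qquad f_2(x^k)\ge f_2(x^0)-(a_0-a_k).
\end{equation}
This holds for $k=0$. Suppose that it holds for some $k$. Then $f_2(x^k)>2=f_2(0,0)+1$. Comparing $x^k$ with the origin, which minimizes $f_1$, gives $\Ugap(x^k)=\psi(a_k)>0$.

Consequently, both models are negative at $d^k=:(-\delta,\zeta)$:
\[
q_1=-\psi'(a_k)\delta+\tfrac12\psi''(a_k)\delta^2<0,\qquad
q_2=e^{-a_k}\big(\delta+\tfrac12\delta^2\big)+b_k\zeta+\tfrac12\zeta^2<0 .
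\]
The first inequality gives $\delta>0$. If $q_2<q_1$, then near $d^k$ the objective of the subproblem depends on $\zeta$ only through $\eta_k\zeta^2/2$. This forces $\zeta=0$ and hence $q_2>0$, a contradiction. So $q_2\ge q_1\ge-\psi'(a_k)\delta$, and
\[
0\ge f_2(x^{k+1})-f_2(x^k)=q_2+e^{-a_k}\big(e^\delta-1-\delta-\tfrac12\delta^2\big)\ge-\psi'(a_k)\delta+\frac{\delta^3}{18}.
\]
It follows that $f_2$ decreases by at most $\delta$, and that
\[
\delta\le\sqrt{18\psi'(a_k)}=a_k^2e^{-1/a_k}\le a_k/2 .
\]
This proves \eqref{eq:induction} for $k+1$.

Put $y_k:=e^{1/a_k}\ge e^2$. Then $1/a_{k+1}-1/a_k=\delta/(a_ka_{k+1})\le2/y_k$, so $y_{k+1}\le y_ke^{2/y_k}\le y_k+4$. Thus $y_k\le4k+8$. By \eqref{eq:psi}, $\Ugap(x^k)=\psi(a_k)\ge1/(90\,y_k^2\log^6y_k)$, and the theorem follows.
\end{proof}

The parameters in Theorem~\ref{th:barrier} may be random, or chosen with full knowledge of the problem. The theorem covers every rule $\eta_k=Cs(x^k)^\alpha$ and every adaptive search over $\eta_k$, as long as descent is preserved. On the same problem, Corollary~\ref{cor:smooth} shows that Algorithm~\ref{alg} converges faster than every power of $1/k$.

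\section{Conclusion}

The rate delivered by the regularized max-envelope Newton direction depends on how the step is taken. With full steps and component-wise descent, the exponent $2$ of \cite{wu26} cannot be improved, even for two $C^\infty$ objectives. With randomly damped steps, the merit is almost surely $o(1/k^p)$ for every available order of smoothness $p$, and the unregularized method converges linearly on convex polynomials.

We have not shown that the exponent $p$ is sharp for Algorithm~\ref{alg}, or that the random factor is necessary. That factor also gives up the local superlinear convergence of full Newton steps. Finally, the threshold $\tau$ comes from a compactness argument, and its dependence on the dimension remains to be determined.

\appendix
\section{Two auxiliary lemmas}

The first lemma is the polynomial case of Schulz's normal form for convex functions of finite type \cite{schulz91}. We prove it in the form used above.

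\begin{lemma}\label{lem:type}
For $Q\in\CC$, the sets $E_l(Q):=\{z:Q(tz)=\OO(|t|^{l+1})\text{ as }t\to0\}$ are linear subspaces, and
\[
\R^n=E_1\supseteq E_2=\ker\nabla^2Q(0)\supseteq\dots\supseteq E_N=\{0\}.
\]
Put
\[
\nu(Q):=\frac n2-\sum_{l=2}^N\frac{\dim E_l(Q)}{l(l+1)} .
\]
There are matrices $A_h$ with $\det A_h=h^{\nu(Q)}$ such that $h^{-1}Q\circ A_h$ converges to an element of $\CC$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
Each $E_l$ is closed under scalar multiplication. It is closed under addition because $0\le Q(t(z+z'))\le\frac12Q(2tz)+\frac12Q(2tz')$. The descriptions of $E_1$, $E_2$, and $E_N$ follow from $Q\in\CC$.

Choose subspaces $X_l$ with $E_{l-1}=E_l\oplus X_l$ for $2\le l\le N$. Let $A_h$ act on $X_l$ as multiplication by $h^{1/l}$. Summation by parts gives $\sum_l(\dim X_l)/l=\nu(Q)$, so $\det A_h=h^{\nu(Q)}$. If $z=\sum_lz_l$ with $z_l\in X_l$, then convexity gives
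\[
0\le Q(A_hz)\le\max_lQ\big((N-1)h^{1/l}z_l\big)=\OO(h).
\]
Now $h^{-1}Q(A_hz)$ is a finite sum of powers of $h$ times polynomials in $z$, and by this bound no negative power occurs. It therefore converges to a convex $Q^\ast\in\PP$, which satisfies $Q^\ast\circ A_h=hQ^\ast$.

The zero set of $Q^\ast$ is convex and is a union of lines through the origin, or is $\{0\}$. It is thus a subspace. Being invariant under every $A_h$, it is the sum of its intersections with the eigenspaces $X_l$. A nonzero $z\in X_l$ lies in $E_{l-1}\setminus E_l$, so $Q^\ast(z)=\lim_{t\downarrow0}t^{-l}Q(tz)>0$. Hence the zero set is $\{0\}$, and $Q^\ast\in\CC$.
\end{proof}

The second lemma is a standard estimate of Remez type.

\begin{lemma}\label{lem:remez}
Let $\pi\ne0$ be a polynomial in one variable of degree at most $d$, and let $\xi$ be uniform on $[1/2,1]$. Then, with an absolute constant $C$,
\[
\E\log^2\frac{\max_{[0,1]}|\pi|}{|\pi(\xi)|}\le Cd^2 .
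\]
\end{lemma}

\begin{proof}
Let $t\in[0,1]$ maximize $|\pi|$. For each complex root $\zeta$ of $\pi$,
\[
\frac{|t-\zeta|}{|\xi-\zeta|}\le1+\frac1{|\xi-\operatorname{Re}\zeta|}.
\]
Hence $0\le\log(|\pi(t)|/|\pi(\xi)|)\le\sum_\zeta\log(1+|\xi-\operatorname{Re}\zeta|^{-1})$, where the roots are counted with multiplicity. Each of these at most $d$ terms has second moment at most $2\int_\R\log^2(1+1/|s|)\,ds<\infty$. Minkowski's inequality completes the proof.
\end{proof}

\end{document}
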